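# The Round Complexity of Faithful Convex Optimization in High Dimension under Arbitrary Finite-Bit Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tanaka, Farokhi and Langbort showed that Groves taxes make the gain from manipulating a convergent distributed algorithm vanish as the number of iterations grows. We determine how fast any mechanism can make it vanish. A fixed number of followers have convex 1-Lipschitz costs on the unit ball of $\mathbb R^d$. The mechanism must lose at most $\delta$ in social cost on every faithful run and leave an expected ex-post incentive of at most $\epsilon\le\delta$, where $\delta$ is below an absolute constant. We prove that it needs $\Omega(1/\sqrt{\delta\epsilon})$ rounds, and $\Omega(\delta^{-1/2}\log(2\delta/\epsilon))$ rounds when the costs have 1-Lipschitz gradients, unless it exchanges more than $\frac12\exp(\epsilon^{10}d)$ bits. No oracle model is assumed: messages, local computations and taxes are arbitrary measurable rules and may be randomized. A deterministic regularized Groves mechanism with messages of nearly linear length attains both bounds. On a network with no intermediate communication with the leader, both are multiplied by the diameter.

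## I. Introduction

A leader must choose a decision $z$ in the Euclidean unit ball $\mathcal Z\subset\mathbb R^d$ on behalf of $N\ge2$ followers. Follower $i$ privately knows a convex cost $v_i$, and the leader wants to solve

$$\min_{z\in\mathcal Z}\ \sum_{i=1}^N v_i(z). \tag{1}$$

The followers carry out the computation, and each will depart from the prescribed algorithm if that lowers his cost plus his tax.

Groves taxes remove this temptation when the algorithm is exact [2], but generally not when it is approximate [3]. Tanaka, Farokhi and Langbort [1] therefore proposed *asymptotic incentive compatibility*, which asks that the gain from deviating tend to zero with the number of rounds. The notion has since been used for encrypted consensus [4] and for networks with malicious agents [5]. The argument in [1] bounds the incentive $\epsilon$ by the efficiency loss $\delta$. A leader may, however, accept a moderate loss and still want a very small incentive. The framework of [1, Remark 1] lets him prescribe any multi-round program and any tax. We ask how much this freedom can achieve.

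Existing lower bounds address other questions. The multi-round bounds for distributed optimization in [6], [7] concern accuracy, and they restrict the vectors that an algorithm may form. Dughmi and Vondrák [8] treat approximately truthful randomized mechanisms for submodular problems, in the value oracle model. Communication bounds without an oracle are known for deterministic, exactly truthful combinatorial auctions [9], [10] and for dominant strategy implementation [11], [12]. Here the requirement is only an approximate ex-post equilibrium in expectation. Moreover, for fixed $N$ and $\delta$, obedient followers need only a constant number of rounds.

Our contributions are the following. They hold for fixed $N$, for $\epsilon\le\delta$ with $\delta$ small, and for mechanisms that exchange $b$ bits in dimension $d\ge\epsilon^{-10}\log(2b)$.

*1) Lipschitz costs:* The optimal number of rounds is of order $1/\sqrt{\delta\epsilon}$. Thus the incentive decays at best quadratically in the number of rounds, even at a fixed efficiency loss and with exponentially long messages.

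*2) Smooth costs:* The optimal number of rounds is of order $\delta^{-1/2}\log(2\delta/\epsilon)$. The incentive decays at best geometrically, with an exponent of order $\sqrt\delta$ per round.

These are the familiar rates for minimizing a $\delta$-strongly convex function to accuracy $\epsilon$. In this regime, the best a leader can do, up to constants, is to spend the permitted efficiency loss on a quadratic regularizer.

The proofs borrow the chain construction of [13], [6], pointer chasing [14], [15], and the use of exponentially many nearly orthogonal vectors to store information in a convex function [16]. We connect these to incentives through a deviation that rotates a follower's cost and leaves his expected tax unchanged. This step can be viewed as an averaged form of cyclic monotonicity [17].

Section II explains the idea on an example, and Section III states the results. Section IV constructs the hard instances. Sections V and VI prove the two lower bounds, Section VII treats networks, and Section VIII concludes.

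## II. Motivating Example

This section is informal. Take orthonormal vectors $g_0,\dots,g_k$, write $y_j=\langle g_j,z\rangle$, and consider

$$v_1=|\omega-y_0|+|y_1-y_2|+\cdots,\qquad v_2=|y_0-y_1|+|y_2-y_3|+\cdots .$$

The optimum has $y_j=\omega$ for every $j$. A standard iterative method discovers about one new vector per round. If it stops early, then $y_k=0$ and some follower bears a positive cost.

Two obstacles keep this from being a lower bound for mechanisms. First, the followers could announce all their vectors in one round. We will hide the chain in a huge tree, so that neither follower knows which of his vectors matter.

Second, a follower who bears a positive cost need not have a profitable deviation, since the tax might punish every attempt to improve. We will give each follower a mild preference along an additional private random direction. Efficiency forces the decision to move in that direction. The follower can then pretend that his direction is tilted slightly toward the chain. If the tilt is chosen properly, the pretended profile has exactly the distribution of the true one, so no tax rule can charge for it on average. The decision tilts with it and repairs part of the chain.

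## III. Mechanisms with Bounded Interaction

### A. Framework

We identify a follower's type with his cost. Let $\Theta_L$ be the set of convex 1-Lipschitz functions on $\mathcal Z$, and let $\Theta_S\subset\Theta_L$ consist of those with a 1-Lipschitz gradient. Both carry the uniform norm. We write $\Theta$ for either set.

**Definition 1.** An *$(n,b)$-mechanism*, with $b\ge1$, draws a random seed and runs for $n$ rounds. In each round, all followers simultaneously broadcast a message. The suggested message of follower $i$ is a Borel function of $v_i$, the seed and the earlier messages. For each seed, at most $2^b$ transcripts can arise. The leader then selects $z\in\mathcal Z$ and taxes $p_1,\dots,p_N$ as Borel functions of the transcript and the seed. Taxes have finite expectations.

Messages from the leader are functions of the seed and the transcript, so they need not be listed. Private coins can be included in the seed.

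**Definition 2.** A mechanism is *$\delta$-efficient* if, for every profile in $\Theta^N$ and every seed, faithful play solves (1) to within $\delta$. It is *$\epsilon$-incentive compatible* if, at every profile, no follower can lower $\mathbb E[v_i(z)+p_i]$ by more than $\epsilon$ while the others are faithful.

### B. The optimal number of rounds

Define

$$n_{\Theta_L}(\delta,\epsilon)=\frac1{\sqrt{\delta\epsilon}},\qquad n_{\Theta_S}(\delta,\epsilon)=\frac1{\sqrt\delta}\log\frac{2\delta}{\epsilon}.$$

Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute.

**Theorem 1 (Sufficiency).** *For all $d$, $N$ and $0<\epsilon\le\delta\le1$, there is a deterministic, $\delta$-efficient, $\epsilon$-incentive compatible mechanism on $\Theta$ with $O(Nn_\Theta(\delta,\epsilon))$ rounds and $O(d\log(2Nd/\epsilon))$ bits per message.*

*Proof.* See Appendix A. The mechanism approximates an affine maximizer [18] using standard smoothing and restarts [19], [20]. ∎

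**Theorem 2 (Necessity).** *There are absolute constants $c,\delta_0>0$ with the following property. Let $N\ge2$, $0<\epsilon\le\delta\le\delta_0$ and*

$$d\ge\epsilon^{-10}\log(2b). \tag{2}$$

*Then every $\delta$-efficient, $\epsilon$-incentive compatible $(n,b)$-mechanism on $\Theta$ has $n\ge c\,n_\Theta(\delta,\epsilon)$. This holds even if the only permitted deviation is to run the suggested program with another type.*

The proof occupies Sections IV–VI. For given $N,\delta,\epsilon$, the mechanism of Theorem 1 satisfies (2) for all large $d$, so the two theorems match for fixed $N$.

**Remark 1.** Fix $N$ and $\delta\le\delta_0$, and let $d\ge\delta^{-20}$. Taking $\epsilon=d^{-1/20}$ shows that an exactly incentive compatible, $\delta$-efficient mechanism on $\Theta_L$, randomized or not, needs either $\Omega(d^{1/40})$ rounds or more than $\frac12e^{\sqrt d}$ bits. Obedient followers need a constant number of rounds and a number of bits of order $d\log d$.

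**Remark 2.** Strict convexity, assumed in [1, Proposition 3], does not help. Given a mechanism for the strictly convex members of $\Theta$, run it on the costs $v_i/2+\delta\|z\|^2/(2N)$ and charge $2p_i+\delta\|z\|^2/N$. This gives a $3\delta$-efficient, $2\epsilon$-incentive compatible mechanism on $\Theta$.

Approximate consensus, as in [1, Section VI], is covered similarly. Suppose each follower receives his own $z_i\in\mathcal Z$, with $\|z_i-z_1\|\le\beta$ on faithful runs. If $z_1$ is taken as the decision, Theorem 2 applies with parameters $\delta+N\beta$ and $\epsilon+2\beta$.

## IV. Hidden Chains and Rotations

Fix a mechanism as in Theorem 2, and give followers $3,\dots,N$ the zero cost. Put

$$K=10^{13},\quad a=K\delta,\quad \eta=\epsilon^2,\quad \gamma=\eta^2/20,\quad M=\lceil b\epsilon^{-6}\rceil .$$

We take $\delta_0$ small enough that $a$ and $\epsilon$ are below every absolute constant required. An integer $k\ge1$ with $k+3\le1/\epsilon$ and a number $\omega\in(0,1)$ will be chosen later.

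From now on, $p_i$ denotes the tax averaged over the seed. Subtract from it the tax that follower $i$ would pay with the zero cost against the same opponents. This changes no incentive constraint, and the constraints between $v_i$ and the zero cost then give $|p_i|\le3$. We also extend the mechanism to costs outside $\Theta$ by treating them as zero.

### A. The random instance

The *nodes* are the words of length at most $k$ over $\{1,\dots,M\}$, and the empty word $\varnothing$ is the root. Each node $u$ of length less than $k$ receives an independent uniform *pointer* $\pi(u)\in\{1,\dots,M\}$. Write $u^+=u\pi(u)$, and call $(u,u^+)$ an *edge of level* $|u|+1$. The *path* is given by $P_0=\varnothing$ and $P_j=P_{j-1}^+$. An edge off the path contains no node of the path.

Let $I$ consist of the nodes and two further indices $*1,*2$, and put $T=|I|\le3M^k$. Independently of the pointers, draw independent vectors $g_u\sim\mathcal N(0,d^{-1}\mathrm{Id})$ for $u\in I$. The *coordinates* of a decision $z$ are

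$$y_u=\langle g_u,z\rangle\quad(u\in I),\qquad R_i=y_{*i}.$$

The *residual* of an edge is $y_u-y_{u^+}$. There is also one residual of level 0, namely $\omega-y_\varnothing$. Follower 1 owns the even levels and follower 2 owns the odd levels. Distinct residuals of one follower involve disjoint sets of nodes. Along the path we write

$$y_j=y_{P_j},\qquad y_{-1}=\omega,\qquad x_j=y_{j-1}-y_j\quad(0\le j\le k).$$

All our costs have the form $v_i(z)=f_i(y)$, where $f_i$ is a fixed function of $R_i$ and the residuals owned by $i$, and $|f_i(y)|\le C(1+\|y\|^2)$. We call such costs *local*. A local cost depends only on its owner's pointers and on the Gaussian vectors.

Let $\mathcal G$ be the event that $|\langle g_u,g_w\rangle-\mathbf 1_{u=w}|\le\gamma$ for all $u,w\in I$. Bernstein's inequality gives $\Pr(\mathcal G^c)\le2T^2e^{-c\gamma^2d}$. We have

$$\log(T/\epsilon)\le C\epsilon^{-1}\log(1/\epsilon)\log(2b),\qquad \gamma^2d\ge\epsilon^{-2}\log(2b)/400 .$$

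Since $\|y\|^2\le\sum_u\|g_u\|^2$, and this sum has second moment $O(T^2)$, the Cauchy–Schwarz inequality yields

$$\mathbb E\big[(1+\|y\|^2)\mathbf 1_{\mathcal G^c}\big]\le\epsilon^2. \tag{3}$$

We may therefore restrict the expectations below to $\mathcal G$, or remove that restriction, with an error of $O(\epsilon^2)$.

Two facts hold on $\mathcal G$. The first follows from Gershgorin's theorem, and the second by expanding inner products.

- **(G1)** For $S\subset I$ and $w\in\mathbb R^d$, we have $\sum_{u\in S}\langle g_u,w\rangle^2\le(1+\gamma|S|)\|w\|^2$. In particular, $|y_u|\le2$ on $\mathcal Z$.
- **(G2)** Suppose $(c_u)_{u\in I}$ has at most $k+3$ nonzero entries and $\sum c_u^2\le0.99$. Then $z=\sum c_ug_u$ lies in $\mathcal Z$, and $|y_u-c_u|\le\eta/2$ for all $u$.

### B. The end of the path remains hidden

**Proposition 1.** *Suppose the costs are local and $n<k$. For each seed and each choice of vectors in $\mathcal G$, the faithful decision satisfies $\mathbb E|y_k|\le3\eta$, where the expectation is over the pointers.*

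*Proof.* See Appendix B, which adapts the argument of Nisan and Wigderson [14]. ∎

### C. A deviation that cannot be taxed

Call $h=(h_0,\dots,h_k)$ a *tilt for follower $i$* if $\|h\|\le1$ and $h_j=h_{j-1}$ at every level $j$ owned by the other follower, where $h_{-1}=0$. Regard $h$ as a vector in $\mathbb R^I$ supported on the path. Let $Q$ be the rotation in the plane of $h$ and the coordinate $*i$ given by

$$R_i\mapsto\sqrt{1-\|h\|^2}\,R_i-\langle h,y\rangle,\qquad y_j\mapsto y_j+\tilde R\,h_j, \tag{4}$$

where

$$\tilde R=R_i-\frac{\langle h,y\rangle}{1+\sqrt{1-\|h\|^2}} .$$

All other coordinates are fixed. For $h=0$, it is the identity.

**Proposition 2.** *Let $f_i$, $f_i'$ and $f_{-i}$ be local, and suppose $f_i$ defines a cost in $\Theta$ on $\mathcal G$. Let $(y,p_i)$ and $(y',p_i')$ result from faithful play at $(f_i,f_{-i})$ and $(f_i',f_{-i})$, respectively. For every tilt for follower $i$,*

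$$\mathbb E[f_i(y)+p_i]\le\mathbb E[f_i(Qy')+p_i']+\epsilon+O(\epsilon^2). \tag{5}$$

*Proof.* Condition on the pointers, which fixes $Q$, and put $\hat g_u=\sum_w(Q^{-1})_{uw}g_w$. The family $\hat g$ has the same law as $g$.

The other follower's cost uses only his own extra vector, the differences $g_u-g_{u^+}$ along his edges, and $g_\varnothing$ if he is follower 1. The coefficient vectors of these combinations are orthogonal to the plane of rotation. Hence his cost is the same whether it is built from $g$ or from $\hat g$.

Let follower $i$, whose true cost is $f_i$ built from $g$, imitate $f_i'$ built from $\hat g$. The mechanism then sees the profile $(f_i',f_{-i})$ built entirely from $\hat g$. Let $\hat y$ be the coordinates of its decision with respect to $\hat g$, and let $\hat p_i$ be the tax. The pair $(\hat y,\hat p_i)$ has the law of $(y',p_i')$. The coordinates with respect to $g$ are $Q\hat y$, so the deviator's net cost is $f_i(Q\hat y)+\hat p_i$.

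Incentive compatibility applies at each profile in $\mathcal G$. Averaging and using (3) gives (5). ∎

## V. The Lower Bound for Lipschitz Costs

Choose

$$\ell=k+1=\Big\lfloor\frac1{400\sqrt{a\epsilon}}\Big\rfloor,\qquad \sigma=\frac1{4\sqrt\ell},\qquad \omega=\frac{\sigma}{200a\ell}.$$

Since $\ell\ge1/(800\sqrt{a\epsilon})$ and $a\ge K\epsilon$, we have

$$\ell\omega^2=\frac1{(800a\ell)^2}\le\frac1K,\qquad \sigma\omega=\frac1{3200a\ell^2}\ge50\epsilon. \tag{6}$$

Suppose, for a contradiction, that $n<k$.

Let $X_j(y)$ be the largest absolute value of a residual of level $j$, and set $X_{-1}=X_{k+1}=0$. Define

$$s_i(y)=a\,|R_i-\tfrac12|,\qquad q_i(y)=\sigma\sum_{j\text{ owned by }i}X_j(y).$$

Follower $i$ is *plain* if his cost is $s_i$, and *loaded* if it is $s_i+q_i$. Both costs are convex. On $\mathcal G$, (G1) bounds the gradient of each affine piece of $q_i$ by $2\sigma\sqrt\ell=1/2$. Hence both costs belong to $\Theta_L$.

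*(Step 1: efficiency.)* Apply (G2) with coefficients $1/2$ at $*1$ and $*2$, and $\omega$ along the path. In each of the four profiles, the resulting decision has social cost at most $a\eta+\sigma\ell\eta\le\delta$. All terms of the costs are nonnegative, so on $\mathcal G$ every faithful decision satisfies $s_i\le2\delta$. That is,

$$|1-2R_i|\le4/K. \tag{7}$$

*(Step 2: removing the taxes.)* Fix $i$. Put $\theta=0$ if the other follower is plain and $\theta=1$ if he is loaded. Let $y$ and $\bar y$ be the coordinates of the decision when $i$ is plain and loaded, respectively. Choose a tilt as follows.

- If $i=1$, let $h_j=2\omega$ for all $j\ge0$.
- If $i=2$ and $\theta=1$, let $h_0=0$ and $h_j=2\omega$ for $j\ge1$.
- If $i=2$ and $\theta=0$, let $h=0$.

Apply (5) to the loaded type imitating the plain type with this tilt. Apply it also to the plain type imitating the loaded type with the zero tilt. The taxes cancel in the sum, leaving

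$$\mathbb E\,q_i(\bar y)\le\mathbb E\big[s_i(Qy)-s_i(y)+q_i(Qy)\big]+2\epsilon+O(\epsilon^2). \tag{8}$$

*(Step 3: the cost of the deviation.)* Consider the profile in which $i$ is plain. The residuals *present* in it are those of the other follower if $\theta=1$, and none if $\theta=0$. Let $\zeta$ be the largest absolute value among the following numbers:

- $\langle h,y\rangle$;
- $y_u+y_{u^+}$, for each present edge;
- $y_u$, for each node that occurs in no present residual.

Each number is the inner product of $z$ with a centered Gaussian vector of covariance at most $(2/d)\mathrm{Id}$. Given the pointers, these vectors are uncorrelated with the vectors that define the profile. They are therefore independent of $z$. The Gaussian maximal inequality gives

$$\mathbb E\zeta\le\sqrt{4\log(2T+2)/d}\le\eta .$$

An endpoint $u$ of a present edge of level $j$ satisfies $|y_u|\le X_j(y)+\zeta$. The endpoints of an edge of level $j$ owned by $i$ can occur in present residuals only at levels $j-1$ and $j+1$. Also, $Q$ changes none of $i$'s residuals except the single one at his lowest level. At each of his other levels we thus have

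$$X_j(Qy)\le\theta\big(X_{j-1}(y)+X_{j+1}(y)\big)+2\zeta. \tag{9}$$

At his lowest level, (9) holds with the additional term $\omega|1-2\tilde R|$. For $i=1$, this follows from

$$|\omega-y_0-2\omega\tilde R|\le|y_0|+\omega|1-2\tilde R| .$$

For $i=2$ and $\theta=1$, it follows from

$$|y_0-y_1-2\omega\tilde R|\le X_0(y)+|y_1|+\omega|1-2\tilde R| .$$

For $i=2$ and $\theta=0$, the residual is at most $2\zeta$ in absolute value.

Since $|\tilde R-R_i|\le\zeta$ and $\|h\|^2\le4\ell\omega^2$, equations (4), (7) and (9) give, on $\mathcal G$,

$$q_i(Qy)\le2\theta q_{-i}(y)+2\sigma\ell\zeta+\sigma\omega(4/K+2\zeta),$$

$$s_i(Qy)-s_i(y)\le8a\ell\omega^2+a\zeta .$$

The terms containing $\zeta$ have expectation $O(\epsilon^{3/2})$. Hence (8) implies

$$\mathbb E\,q_i(\bar y)\le2\theta\,\mathbb E\,q_{-i}(y)+\Lambda,\qquad \Lambda=8a\ell\omega^2+\frac{4\sigma\omega}K+3\epsilon. \tag{10}$$

*(Step 4: conclusion.)* Take $\theta=0$ in (10). Whichever follower is loaded against a plain opponent has $\mathbb Eq_i\le\Lambda$. Substituting this into (10) with $\theta=1$ shows that, when both are loaded, each has $\mathbb Eq_i\le3\Lambda$.

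On the other hand, $q_1+q_2\ge\sigma\sum_jx_j=\sigma(\omega-y_k)$. Proposition 1 now gives

$$\sigma\omega\le6\Lambda+O(\epsilon^2)\le\tfrac12\sigma\omega+19\epsilon ,$$

which contradicts (6). Thus $n\ge k\ge c/\sqrt{\delta\epsilon}$, proving Theorem 2 for $\Theta_L$. ∎

**Remark 3.** Inequality (7) was needed only on average. The bound for $\Theta_L$ therefore also holds when the efficiency loss is at most $\delta$ only in expectation.

## VI. The Lower Bound for Smooth Costs

We now need to detect an exponentially small gain. We do so with a single random profile and a tilt that grows exponentially along the path. Choose

$$\lambda=\sqrt{32a}\le1,\qquad \omega^2=\frac{\lambda}{1000},\qquad k=\Big\lfloor\frac{\log(a/\epsilon)}{10\lambda}\Big\rfloor ,$$

and suppose that $n<k$. With $\varphi(x)=\frac1{16}\max\{x-\eta,0\}^2$, let

$$f_i(y)=-aR_i+\sum_{\text{residuals }x\text{ owned by }i}\varphi(x).$$

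*(Step 1: the costs belong to $\Theta_S$ on $\mathcal G$.)* They are convex, continuously differentiable and piecewise quadratic. By (G1), at any $z\in\mathcal Z$ at most $8/\eta^2$ nodes have $|y_u|>\eta/2$. An edge whose residual exceeds $\eta$ contains such a node. For one follower, these edges and the root therefore involve at most $16/\eta^2+1\le1/\gamma$ nodes.

His residuals involve disjoint nodes, so (G1) bounds the Hessian of the active terms by $\frac18\cdot2\cdot2=\frac12$. The gradient at the origin has norm at most $2a+\omega/4\le\frac12$. This proves the claim.

*(Step 2: efficiency.)* Apply (G2) with coefficients $0.7$ at $*1$ and $*2$, and $\omega(1-\lambda)^j$ at $P_j$. Their squares sum to at most $0.981$. At this decision, $\varphi$ vanishes at level 0 and off the path. Its sum along the path is at most $\omega^2\lambda/16=a/500$. Thus the optimal social cost is at most $-a(1.398-\eta)$.

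Since $\varphi\ge0$, on $\mathcal G$ every faithful decision has $R_1+R_2\ge1.39$. Together with $R_1^2+R_2^2\le1+2\gamma$, this gives

$$\tfrac12\le R_i\le2\qquad(i=1,2). \tag{11}$$

*(Step 3: the tilts.)* Define positive numbers by

$$\Delta_0=\frac{\omega\lambda e^{-5\lambda k}}{256},\qquad H_j=\sum_{t=0}^j\Delta_t,\qquad \Delta_{j+1}=\Delta_j+\lambda^2H_j. \tag{12}$$

Let $h^i_j$ be the sum of $\Delta_t$ over the levels $t\le j$ owned by $i$. Then $h^1+h^2=H=(H_0,\dots,H_k)$.

The numbers $w_j=\Delta_j+\lambda H_j$ satisfy $w_0\le2\Delta_0$ and $w_{j+1}\le(1+2\lambda)w_j$. Using $\lambda(k+1)\le e^{\lambda k}$, we obtain

$$\sum_{j=0}^kw_j^2\le\frac{4\Delta_0^2e^{5\lambda k}}{\lambda}=\frac{\Delta_0\omega}{64}. \tag{13}$$

In particular, $\|H\|^2\le\Delta_0\omega/(64\lambda^2)\le1/64$. So $h^i$ is a tilt for follower $i$, and $\Delta_{k+1}\le1$. Let $Q_i$ be the associated rotation.

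Apply (5) with $f_i'=f_i$. The expected taxes on the two sides are equal. Summing over the two followers gives

$$\mathbb E\,\Gamma\le2\epsilon+O(\epsilon^2),\qquad \Gamma=\sum_{i=1}^2\big[f_i(y)-f_i(Q_iy)\big]. \tag{14}$$

*(Step 4: the gain.)* Work on $\mathcal G$. By (G1), $|\langle h^i,y\rangle|\le1/4$. With (11), the factor $\tilde R$ in (4) lies in $[1/4,9/4]$.

The rotation $Q_i$ increases $-aR_i$ by at most $a\langle h^i,y\rangle+2a\|h^i\|^2$. It leaves the residuals off the path unchanged. At a level $j$ owned by $i$, it replaces $x_j$ by $x_j-\tilde R\Delta_j$. The derivative $\varphi'$ is nonnegative and $\frac18$-Lipschitz, and $\varphi'(x)\ge(x-\eta)/8$. Hence

$$\varphi(x_j)-\varphi(x_j-\tilde R\Delta_j)\ge\frac{\Delta_j(x_j-\eta)}{32}-\Delta_j^2 .$$

Sum these bounds, using $\|h^1\|^2+\|h^2\|^2\le\|H\|^2$ and $2a\le\lambda^2$. This gives

$$\Gamma\ge\frac1{32}\sum_{j=0}^k\Delta_jx_j-a\sum_{j=0}^kH_jy_j-\sum_{j=0}^kw_j^2-\eta. \tag{15}$$

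Summation by parts and (12) yield

$$\sum_{j=0}^k\Delta_jx_j=\Delta_0\omega+\lambda^2\sum_{j=0}^kH_jy_j-\Delta_{k+1}y_k .$$

Since $\lambda^2=32a$, the two sums $\sum H_jy_j$ cancel in (15). By (13), we are left with

$$\Gamma\ge\frac{\Delta_0\omega}{64}-|y_k|-\eta .$$

Finally, the choices of $k$ and $K$ give

$$\frac{\Delta_0\omega}{64}=\frac{a\,e^{-5\lambda k}}{512000}\ge\frac{\sqrt{a\epsilon}}{512000}\ge6\epsilon .$$

Proposition 1 implies $\mathbb E\Gamma\ge6\epsilon-O(\epsilon^2)$, contrary to (14). Thus $n\ge k\ge c\,\delta^{-1/2}\log(2\delta/\epsilon)$. This completes the proof of Theorem 2. ∎

## VII. Faithful Implementation on Networks

In the consensus mechanism of [1], followers communicate with their neighbors and report to the leader only at the end. Call this a *network mechanism*. It has $n$ rounds of neighbor communication, followed by one report from each follower. The bound $2^b$ counts transcripts including these reports.

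**Proposition 3.** *Let the graph be connected with diameter $D$, and assume $\epsilon\le\delta\le\delta_0$ and (2), with $\delta_0$ a sufficiently small absolute constant. Every $\delta$-efficient, $\epsilon$-incentive compatible network mechanism on $\Theta$ has $n\ge cD\,n_\Theta(\delta,\epsilon)$. Conversely, $O(ND\,n_\Theta(\delta,\epsilon))$ rounds suffice, with $O(Nd\log(2Nd/\epsilon))$ bits per message.*

*Proof.* See Appendix C. ∎

## VIII. Discussion and Conclusions

For a fixed number of followers in high dimension, we have determined the optimal rate in the asymptotic incentive compatibility of [1], for Lipschitz and for smooth convex costs. Regularization can make the incentive much smaller than the efficiency loss. Under (2), different taxes, randomization and longer messages save at most a further constant factor in rounds.

Some condition of the form (2) is necessary, because followers can describe their entire costs approximately in one round with exponentially many bits. We have not optimized the exponent 10. We also leave open the optimal dependence on $N$, and whether the smooth bound persists when efficiency is required only in expectation.

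## Appendix

### A. Proof of Theorem 1

Let

$$J(z)=\sum_i\big(v_i(z)-v_i(0)\big)+\tfrac\delta2\|z\|^2 .$$

Suppose faithful play finds $z\in\mathcal Z$ with $J(z)\le\min J+\epsilon/2$, and that all other messages also lead to a point of $\mathcal Z$. The efficiency loss is at most $\delta/2+\epsilon/2\le\delta$.

In a last round, follower $j$ reports a number $\hat v_j$ within $\epsilon/(4N)$ of $v_j(z)-v_j(0)$. The taxes are

$$p_i=\sum_{j\ne i}\hat v_j+\tfrac\delta2\|z\|^2 .$$

Whatever follower $i$ does, his net cost is within $\epsilon/4$ of $J(z)+v_i(0)$ at the resulting decision. He can therefore gain at most $\epsilon$.

To compute $z$, we use the following consequence of [19]. Let $F$ be convex on $\mathcal Z$, with an $L$-Lipschitz gradient and a minimizer $z^*$. Suppose its gradients at points of $\mathcal Z$ are available with Euclidean error at most $\xi$. Then $t$ steps of Nesterov's method, started at $z^0\in\mathcal Z$, produce a point of $\mathcal Z$ with optimality gap at most $C(L\|z^0-z^*\|^2/t^2+\xi)$.

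Each step takes one round, in which the followers send rounded gradients. We take $\xi$ to be a small constant times $\epsilon$, which gives the stated message length.

The origin has gap at most $N$ for $J$. Given a point with gap at most $\Delta\le N$, we halve this bound as follows, until it is at most $\epsilon/4$.

*Case 1: $\Theta_S$.* Take $F=J$, so $L\le N+1$. Strong convexity gives $\|z^0-z^*\|^2\le\min\{4,2\Delta/\delta\}$. The stage takes $O(\sqrt{N/\max\{\Delta,\delta\}})$ steps. The total is $O(\sqrt{N/\delta}\log(2\delta/\epsilon))$.

*Case 2: $\Theta_L$.* Obtain $F$ from $J$ by replacing each $v_i(z)$ with

$$\min_{x\in\mathcal Z}\Big\{v_i(x)+\frac{\|x-z\|^2}{2\tau}\Big\},\qquad \tau=\frac{\Delta}{4N}.$$

On $\mathcal Z$, this Moreau envelope lies between $v_i-\tau/2$ and $v_i$. Its gradient has norm at most 1 and is $1/\tau$-Lipschitz. Hence $0\le J-F\le\Delta/8$ and $L\le5N^2/\Delta$. Strong convexity gives $\|z^0-z^*\|^2\le\min\{4,3\Delta/\delta\}$.

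It suffices to reach gap $\Delta/4$ for $F$, which takes $O(N\min\{1/\Delta,1/\sqrt{\delta\Delta}\})$ steps. Summing over the stages gives $O(N/\sqrt{\delta\epsilon})$.

In both cases, we round the final point toward the origin so that it has $O(d\log(2Nd/\epsilon))$ bits and gap at most $\epsilon/2$. ∎

### B. Proof of Proposition 1

With the vectors and the seed fixed, the protocol is deterministic, and the inputs of the two followers are their own pointers. Add empty rounds so that $n=k-1$. Let $\Pi_t$ be the transcript after $t$ rounds, and put $\xi_j=\pi(P_{j-1})$.

Let $D_t$ be the expected total variation distance between the uniform law and the law of $\xi_{t+1}$ given $(\Pi_t,P_t)$. Then $D_0=0$.

*Claim:* $D_{t+1}\le D_t+\sqrt{b/M}$ whenever $t+2\le k$.

Specifying $(\Pi_t,P_t)$ imposes one condition on follower 1's pointers and a separate condition on follower 2's pointers. The two inputs thus remain independent given $(\Pi_t,P_t)$.

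Let $i$ own level $t+2$, and let $m$ be his message in round $t+1$. For $1\le x\le M$, put $U_x=\pi(P_tx)$. Given $(\Pi_t,P_t)$, the pair $(U,m)$ is a function of $i$'s input. The pointer $\xi_{t+1}$ and the other follower's message are functions of the other input.

It follows that the law of $\xi_{t+2}$ given $(\Pi_{t+1},P_{t+1})$ is the law of $U_x$ given $(\Pi_t,P_t,m)$, evaluated at $x=\xi_{t+1}$. Let $\tau_x\in[0,1]$ be the distance of the latter law from uniform. By conditional independence, replacing $\xi_{t+1}$ with a uniform index gives

$$D_{t+1}=\mathbb E\,\tau_{\xi_{t+1}}\le D_t+\frac1M\sum_x\mathbb E\,\tau_x .$$

Given $P_t$ alone, the $U_x$ are independent and uniform. Their mutual informations therefore satisfy

$$\sum_x\mathrm I(U_x;\Pi_t,m\mid P_t)\le\mathrm H(\Pi_t,m)\le b\log2 .$$

The inequalities of Pinsker and Jensen now give $M^{-1}\sum_x\mathbb E\tau_x\le\sqrt{b/M}$, which proves the claim.

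Consequently $D_{k-1}\le k\sqrt{b/M}\le\eta$. The decision is determined by $\Pi_{k-1}$. By (G1), the average of $|y_u|$ over the $M$ children of $P_{k-1}$ is at most $\sqrt{1/M+\gamma}\le\eta$. Since each $|y_u|$ is at most 2, we conclude that $\mathbb E|y_k|\le\eta+2D_{k-1}\le3\eta$. ∎

### C. Proof of Proposition 3

Choose two followers at distance $D$, and give all others the zero cost. A message sent by one of the two in round $t$ cannot affect the other's messages before round $t+D$.

Divide time into blocks of $D$ rounds. Given the earlier blocks and the seed, each of the two can compute all his messages in the current block by simulating the zero-cost followers. One broadcast round thus simulates a block, and one more conveys the reports. Theorem 2 gives $\lceil n/D\rceil+1\ge c\,n_\Theta$. This implies the lower bound when $\delta_0$ is small.

For the upper bound, simulate each optimization round of Theorem 1 by flooding for $D$ rounds. Each follower performs the leader's calculations himself, and finally reports $z$ and $\hat v_j$. If the reported decisions agree, the leader uses that decision and the taxes of Appendix A. Otherwise he chooses $z=0$ and charges nothing.

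In either case, a lone deviator's net cost is within $\epsilon/4$ of $J(z)+v_i(0)$ for some $z\in\mathcal Z$. His gain is again at most $\epsilon$. ∎
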